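# Almost Sure Convergence of Linear Temporal Difference Learning with Infinitely Many Arbitrary Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang (2026) showed that the value estimates of linear temporal difference learning (linear TD) converge almost surely for any finite collection of bounded features. We treat bounded features in any separable Hilbert space, where a TD fixed point may not exist and the weights may diverge. We prove that the value estimates of the unmodified algorithm still converge almost surely in $L_2$ to the solution of the projected Bellman equation, and we determine which learning rates guarantee this. For geometrically mixing chains, the necessary and sufficient condition is $\alpha_t=O((t\log^2t)^{-1/3})$. For independent states it is $\alpha_t=O(t^{-1/3})$, and for polynomially mixing chains we find the critical exponent. We also prove, under weaker assumptions than those of Wang and Zhang, that the weights converge to a single point whenever a TD fixed point exists. This answers their open question.

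## 1 Introduction

Reinforcement learning in large state spaces relies on features, and the user often has little control over their linear structure. The classical analysis of linear TD (Sutton, 1988; Tsitsiklis and Van Roy, 1997) requires linearly independent features. Wang and Zhang (2026) removed this requirement. With square summable learning rates, they proved that the weights approach the set of TD fixed points almost surely, so that the value estimates converge. They asked whether the weights converge to one point.

Their theorem still requires the number of features to be finite. This excludes kernel methods, infinitely wide linearized networks, and tabular features on a countably infinite state space. The restriction also matters mathematically. Finitely many features are uniformly well conditioned once their exact dependencies are removed, whereas infinitely many bounded features can be dependent to any accuracy without being exactly dependent. There may then be no TD fixed point, and an analysis that begins by bounding the weights cannot succeed.

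This work removes the restriction. Our contributions are

1. almost sure convergence of the value estimates for arbitrary bounded features in a Hilbert space, without a fixed point, a source condition, or square summable learning rates (Theorem 5.1);
2. a converse, which gives the exact learning rate condition for independent states and for geometric mixing, and the exact exponent for polynomial mixing (Theorem 6.1 and Corollary 6.2);
3. almost sure convergence of the weights to a single fixed point whenever one exists (Theorem 5.6), with a proof that square summability is necessary for this in infinite dimension (Proposition 6.3).

All results concern the last iterate along one trajectory. We use no projection, regularization, or averaging.

## 2 Background

**Notations.** Let $\mathcal H$ be a real separable Hilbert space, of finite or infinite dimension. We write $\|\cdot\|$ for its norm and for operator norms, and $^*$ for adjoints. Total variation distance is $\|\nu-\nu'\|_{TV}\doteq\sup_Z|\nu(Z)-\nu'(Z)|$. The letter $C$ denotes a deterministic constant that does not depend on time and may change between lines.

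We consider a Markov reward process (MRP) with a standard Borel state space $\mathcal S$, initial distribution $p_0$, transition kernel $p$, reward function $r$, and discount factor $\gamma\in[0,1)$. Let $\{S_t\}$ be its Markov chain, $Y_t\doteq(S_t,S_{t+1})$, and $(P_\pi f)(s)\doteq\int f(s')p(ds'|s)$. The value function is $v_\pi\doteq\sum_{t\ge0}\gamma^tP_\pi^tr$.

Given features $x:\mathcal S\to\mathcal H$, a weight $w$ defines the estimate $v_w(s)\doteq\langle x(s),w\rangle$. For $y=(s,s')$, let
$$\delta(w,y)\doteq r(s)+\gamma v_w(s')-v_w(s),\qquad H(w,y)\doteq\delta(w,y)x(s).$$
Starting from a deterministic $w_0\in\mathcal H$, linear TD computes
$$w_{t+1}=w_t+\alpha_tH(w_t,Y_t).\tag{Linear TD}$$
The following assumptions are in force throughout.

**Assumption 2.1.** The learning rates are positive and nonincreasing, $\alpha_t\to0$, and $\sum_t\alpha_t=\infty$.

**Assumption 2.2.** The chain has a stationary distribution $\mu$.

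**Assumption 2.3.** The functions $x$ and $r$ are measurable and bounded.

Replacing $(x,w_t,\alpha_t)$ by $(x/L,Lw_t,L^2\alpha_t)$ preserves the value estimates and all our assumptions. In Sections 2–5 and their proofs we therefore take $\|x(s)\|\le1$. Then $\delta(\cdot,y)$ and $H(\cdot,y)$ are $2$-Lipschitz.

Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu)$. Define $X:\mathcal H\to L_2(\mu)$ by $Xw\doteq v_w$, so that $\|X\|\le1$ and $X^*f=\int fx\,d\mu$. The stationary mean of $H(w,Y_0)$ is
$$h(w)\doteq Aw+b,\qquad A\doteq-X^*BX,\quad B\doteq I-\gamma P_\pi,\quad b\doteq X^*r.$$
By Jensen's inequality, $P_\pi$ is nonexpansive on $L_2(\mu)$. Hence $\|A\|\le2$ and
$$\langle f,Bf\rangle_\mu\ge(1-\gamma)\|f\|_\mu^2,\qquad-\langle z,Az\rangle\ge(1-\gamma)\|Xz\|_\mu^2.\tag{1}$$

## 3 TD Fixed Points

The set of TD fixed points is $\mathcal W_*\doteq\{w\mid Aw+b=0\}$. In finite dimension it is never empty (Wang and Zhang, 2026). In general, three questions arise.

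- (Q1) What should linear TD converge to if $\mathcal W_*$ is empty?
- (Q2) For which learning rates do the value estimates converge?
- (Q3) When do the weights converge?

Let $\mathcal V$ be the closure of the range of $X$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The map $v\mapsto\Pi(r+\gamma P_\pi v)$ is a contraction of $L_2(\mu)$. Its unique fixed point $v_*\in\mathcal V$ is our answer to (Q1). If the features span a dense subspace of $L_2(\mu)$, then $v_*=v_\pi$.

**Lemma 3.1.** *We have $X^*(r-Bv_*)=0$, $\mathcal W_*=\{w\mid Xw=v_*\}$, and $\ker A=\ker A^*=\ker X$.*

The proof is in Appendix B. For an example with no fixed point, take $\mathcal S=\mathbb N$, a fully supported $\mu$, tabular features in $\ell_2$, and $r\equiv1$. Then $v_*$ is a nonzero constant, which no weight in $\ell_2$ represents.

We write $Q$ for the orthogonal projection onto $\ker X$. Lemma 3.1 gives $AQ=QA=0$.

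## 4 ODE Solutions

Let $w(u;w_0)$ solve the mean ODE $dw/du=h(w)$ from $w_0$. The spectrum of $A$ may accumulate at zero, so exponential decay is unavailable. We use the following bounds instead.

**Lemma 4.1.** *For all $u\ge0$, we have $\|e^{uA}\|\le1$ and*
$$\|Ae^{uA}\|\le\frac C{1+u},\qquad\|Xe^{uA}\|+\|e^{uA}X^*\|\le\frac C{(1+u)^{1/2}},\qquad\|XAe^{uA}\|\le\frac C{(1+u)^{3/2}},$$
*where $C$ depends only on $\gamma$. Moreover, $e^{uA}z\to Qz$ for every $z\in\mathcal H$.*

The proof is in Appendix C.

### 4.1 Value Convergence

**Theorem 4.2.** *There is a constant $C$, depending only on $\gamma$, such that for all $w_0,\bar w\in\mathcal H$ and $u\ge0$,*
$$\|Xw(u;w_0)-v_*\|_\mu\le C\|X\bar w-v_*\|_\mu+\frac{C\|w_0-\bar w\|}{\sqrt{1+u}}.$$
*In particular, $Xw(u;w_0)\to v_*$.*

*Proof.* Let $f\doteq B(v_*-X\bar w)$. By Lemma 3.1, $h(w)=A(w-\bar w)+X^*f$. Therefore
$$w(u;w_0)=\bar w+e^{uA}(w_0-\bar w)+z(u),\qquad z(u)\doteq\int_0^ue^{\tau A}X^*f\,d\tau.$$
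Lemma 4.1 gives $\|z(u)\|\le C\sqrt{1+u}\,\|f\|_\mu$ and $\|z'(u)\|\le C\|f\|_\mu/\sqrt{1+u}$. Since $z'=Az+X^*f$, (1) yields
$$(1-\gamma)\|Xz\|_\mu^2\le\langle Xz,f\rangle_\mu-\langle z,z'\rangle\le\|Xz\|_\mu\|f\|_\mu+C\|f\|_\mu^2.$$
Thus $\|Xz(u)\|_\mu\le C\|f\|_\mu\le C\|X\bar w-v_*\|_\mu$. Lemma 4.1 bounds the remaining term $Xe^{uA}(w_0-\bar w)$. The last claim follows because $v_*\in\mathcal V$. ∎

### 4.2 Perturbed Solutions

We next identify perturbations of the ODE that preserve value convergence. For a continuous piecewise linear path $W:[0,\infty)\to\mathcal H$, define
$$M(u)\doteq W(u)-W(0)-\int_0^uh(W(\tau))\,d\tau,\qquad\Lambda(u)\doteq1+\sup_{\tau\le u}\|XW(\tau)\|_\mu.$$

**Theorem 4.3.** *Suppose that*

*(i) $\|W(u)\|=o(\sqrt u)$;*

*(ii) there is a $C_0$ such that, for every $\epsilon>0$, all sufficiently large $u$, and all $\Delta\in[0,u/2]$,*
$$\|M(u)-M(u-\Delta)\|\le\Lambda(u)\left(\epsilon+C_0u^{-1/8}\sqrt\Delta+C_0u^{-1/2}\Delta\right).$$

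*Then $\|XW(u)-v_*\|_\mu\to0$.*

*Proof.* Fix $\eta\in(0,1/2]$, $\epsilon>0$, and $\bar w\in\mathcal H$. Put $L\doteq\eta u$ and $N(\Delta)\doteq M(u)-M(u-\Delta)$. Variation of constants followed by integration by parts gives
$$W(u)=w(L;W(u-L))+e^{LA}N(L)-\int_0^LAe^{\Delta A}N(\Delta)\,d\Delta.$$
Let $E(u)\doteq\|XW(u)-v_*\|_\mu$. Apply $X$, use Theorem 4.2 for the first term, and use Lemma 4.1 and (ii) for the other two. For large $u$ we obtain
$$E(u)\le C\|X\bar w-v_*\|_\mu+\frac{C\|W(u-L)-\bar w\|}{\sqrt{\eta u}}+C\Lambda(u)\left(\epsilon+C_0u^{-1/8}\log u+C_0\sqrt\eta\right),$$
where $C$ depends only on $\gamma$. The second term tends to zero by (i). Since $\Lambda\ge1$,
$$\limsup_{u\to\infty}E(u)/\Lambda(u)\le C\left(\|X\bar w-v_*\|_\mu+\epsilon+C_0\sqrt\eta\right).$$
The right side can be made arbitrarily small, so $E(u)/\Lambda(u)\to0$.

Choose $u'$ such that $E\le\Lambda/2$ on $[u',\infty)$. For $u\ge u'$ we then have $\Lambda(u)\le\Lambda(u')+\|v_*\|_\mu+\Lambda(u)/2$. So $\Lambda$ is bounded, and $E(u)\to0$. ∎

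## 5 Convergence of Linear TD

We measure dependence by the $\beta$-mixing coefficients
$$\beta(n)\doteq\int\|p^n(\cdot|s)-\mu\|_{TV}\,\mu(ds)\quad(n\ge1),\qquad\beta(0)\doteq1.$$
They are nonincreasing. Noninteger arguments are rounded down. We also define
$$T_t\doteq\sum_{i<t}\alpha_i,\qquad\sigma_t\doteq\alpha_t\sqrt{T_{t+1}}.$$

**Assumption 5.1 (Mixing).** The law of $S_t$ converges to $\mu$ in total variation, and for some $K>0$,
$$\sum_t\sigma_t\,\beta(K/\sigma_t)<\infty.$$

**Remark.** The first requirement holds for stationary chains, and for aperiodic positive Harris chains with any $p_0$. The second reflects the following mechanism. Without a fixed point, the weights can grow almost as fast as $\sqrt{T_t}$. One update at a rare state can then have size almost $\sigma_t$, so the chain must not linger at such states for much longer than $1/\sigma_t$ steps. Corollary 6.2 makes the condition explicit.

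Our main theorem is the following.

**Theorem 5.1.** *Let Assumptions 2.1–2.3 and 5.1 hold. For every $w_0\in\mathcal H$, the iterates of (Linear TD) satisfy*
$$\lim_{t\to\infty}\|v_{w_t}-v_*\|_\mu=0\quad\text{a.s.}$$

The proof uses three lemmas, which are proved in Appendices D.1–D.4.

**Lemma 5.2.** *It suffices to prove Theorem 5.1 under the additional conditions*
$$p_0=\mu,\qquad\alpha_0\le(1-\gamma)/50,\qquad\sup\nolimits_t\sigma_t\le K.\tag{2}$$

**Lemma 5.3.** *Under Assumption 5.1 and (2), $\|w_t\|=o(\sqrt{T_t})$ a.s.*

**Lemma 5.4.** *Let $W$ interpolate the points $W(T_t)=w_t$ linearly. Under Assumption 5.1 and (2), $W$ satisfies condition (ii) of Theorem 4.3 a.s.*

*Proof of Theorem 5.1.* By Lemma 5.2 we may assume (2). Lemmas 5.3 and 5.4 then verify both conditions of Theorem 4.3 on almost every sample path. ∎

We now turn to (Q3). Theorem 5.1 already settles two cases.

**Corollary 5.5.** *Let the assumptions of Theorem 5.1 hold. If $\mathcal W_*$ is empty, then $\|w_t\|\to\infty$ a.s. If $\mathcal H$ is finite dimensional, then $w_t$ converges a.s. to a single, possibly random, point of $\mathcal W_*$.*

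The proof is in Appendix D.5. For the remaining case we replace mixing by a Poisson equation. Let $P_{\mathcal Y}$ be the transition operator of $\{Y_t\}$.

**Assumption 5.2 (Poisson Equation).** There are measurable $\mathcal H$-valued functions $\nu_w$ such that, for all $w,w',y$,
$$\nu_w(y)-P_{\mathcal Y}\nu_w(y)=H(w,y)-h(w),$$
$$\|\nu_w(y)\|\le C(1+\|w\|),\qquad\|P_{\mathcal Y}\nu_w(y)-P_{\mathcal Y}\nu_{w'}(y)\|\le C\|w-w'\|.$$

On a compact state space, this is the Poisson assumption of Wang and Zhang (2026). It holds for uniformly ergodic chains, with $\nu_w=\sum_{n\ge0}(P_{\mathcal Y}^nH(w,\cdot)-h(w))$.

**Theorem 5.6.** *Let Assumptions 2.1–2.3 and 5.2 hold. Suppose $\sum_t\alpha_t^2<\infty$ and $\mathcal W_*\ne\emptyset$. Then $w_t$ converges in norm a.s. to a single, possibly random, point of $\mathcal W_*$. If $p_0\ll\mu$, the limit is the point of $\mathcal W_*$ nearest to $w_0$.*

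The proof is in Appendix D.6. For $\mathcal H=\mathbb R^d$, Theorem 5.6 implies the main theorem of Wang and Zhang (2026) and answers their open question. It needs neither their law of the iterated logarithm nor their condition on $1/\alpha_{t+1}-1/\alpha_t$.

## 6 Countable State Space

Countable state spaces already show that Assumption 5.1 is close to necessary. That assumption asks that the sequence $\sigma_t\beta(K/\sigma_t)$ be summable for some $K$. If the sequence is not $O(1/t)$ for any $K$, linear TD can diverge.

**Theorem 6.1.** *Let Assumption 2.1 hold. Let $\bar\beta:\{0,1,\dots\}\to[0,1]$ be nonincreasing with $\bar\beta(0)=1$, and suppose that*
$$\limsup_{t\to\infty}t\sigma_t\bar\beta(K/\sigma_t)=\infty\quad\text{for every }K>0.$$
*Then there is an MRP with a stationary, irreducible, aperiodic chain on a countable state space, $\beta\le\bar\beta$, $\gamma=0$, rewards in $\{0,1\}$, and bounded features in $\ell_2$, such that the iterates started from $w_0=0$ satisfy*
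$$\limsup_{t\to\infty}\|v_{w_t}\|_\mu=\infty\quad\text{a.s.}$$

The proof is in Appendix E.1. Call the learning rates *universal* for a class of chains if the conclusion of Theorem 5.1 holds for every chain in the class whose law converges to $\mu$ in total variation, every $\gamma$ and $w_0$, and all bounded rewards and features. We can now answer (Q2).

**Corollary 6.2.** *Let Assumption 2.1 hold.*

*(a) The rates are universal for i.i.d. states if and only if $\alpha_t=O(t^{-1/3})$.*

*(b) Fix $\varrho\in(0,1)$. The rates are universal for chains with $\beta(n)=O(\varrho^n)$ if and only if $\alpha_t=O((t\log^2t)^{-1/3})$.*

*(c) Fix $\theta>0$ and let $\kappa\doteq\frac{\theta+3}{3\theta+3}$. For chains with $\beta(n)=O(n^{-\theta})$, the rates are universal if $\alpha_t=O(t^{-\kappa}/\log t)$, and only if $\alpha_t=O(t^{-\kappa})$.*

The proof is in Appendix E.2. For example, $\alpha_t=(t+1)^{-1/3}$ always works with independent states but can fail on a geometrically mixing chain. Square summability is not necessary for value convergence. It is not sufficient either when $\theta<3$, because then $\kappa>1/2$.

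For the weights, square summability cannot be dropped from Theorem 5.6.

**Proposition 6.3.** *Let Assumption 2.1 hold and $\sum_t\alpha_t^2=\infty$. There is an MRP with i.i.d. states, bounded rewards, and bounded features in $\ell_2$ such that $w_0=0\in\mathcal W_*$ and $\sup_t\|w_t\|=\infty$ a.s.*

The proof is in Appendix E.3.

## 7 Related Work

Almost sure convergence of online linear TD with independent features is due to Tsitsiklis and Van Roy (1997), and Tadić (2001) extended it to general state spaces. The closest work to ours is Wang and Zhang (2026). Xie et al. (2025) added mean square rates for the distance to $\mathcal W_*$, covering TD($\lambda$) on finite state spaces. Lee and Orabona (2026) give rates for averaged unprojected TD(0), also on finite state spaces. All of these works use finitely many features. The identification of the limit in Theorem 5.6 rests on the familiar fact that updates stay in the span of the features.

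In infinite dimension, the closest work is Berthier et al. (2022). They bound the expected error of regularized kernel TD under a source condition. For Markovian data they also use projection, averaging, and uniform geometric mixing. They obtain rates, whereas we assume no regularity of $v_*$ and obtain almost sure convergence of the original algorithm.

With $\gamma=0$ and independent states, linear TD is online kernel least squares. Ying and Pontil (2008) analyze it in expectation. Lei et al. (2018) prove almost sure convergence with square summable rates when a minimizer exists, and Tarrès and Yao (2014) prove it for a regularized version. To our knowledge, the threshold in Corollary 6.2(a) is new even in that setting.

Several of our tools are borrowed. Lemma 4.1 applies the standard theory of sectorial operators (Kato, 1966). Pathwise energy bounds for TD go back to Schapire and Warmuth (1996). Blocks of shrinking length in ODE time appear in Qian et al. (2026). Combining coupling with Bennett's inequality is standard for mixing sequences (Rio, 2017). The Poisson equation correction in Appendix D.6 follows Benveniste et al. (1990).

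## 8 Conclusion

The value estimates of linear TD converge almost surely without linear independence, finite dimension, or a TD fixed point. The admissible learning rates are determined exactly for independent states and for geometric mixing. For polynomial mixing, a logarithmic gap remains at the critical exponent. We have also not addressed eligibility traces, or pointwise convergence on uncountable state spaces when $\mathcal W_*$ is empty.

## Appendix A. Mathematical Background

**Theorem A.1** (Berbee, 1979; see Rio, 2017, Chapter 5). *Let $Z$ be a random element of a standard Borel space and $\mathcal F$ a $\sigma$-field. Let $U$ be uniform on $[0,1]$ and independent of $\mathcal F\vee\sigma(Z)$. There is an $\mathcal F\vee\sigma(Z,U)$-measurable $\tilde Z$ that has the law of $Z$, is independent of $\mathcal F$, and satisfies*
$$\Pr(\tilde Z\ne Z)=\mathbb E\|\Pr(Z\in\cdot\mid\mathcal F)-\Pr(Z\in\cdot)\|_{TV}.$$

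**Theorem A.2** (Pinelis, 1994, Theorem 3.4). *Let $d_1,\dots,d_n$ be martingale differences in a separable Hilbert space. Suppose $\|d_j\|\le a$ and $\sum_j\mathbb E[\|d_j\|^2\mid\mathcal F_{j-1}]\le V$ a.s., for constants $a,V>0$. Then for $\rho>0$,*
$$\Pr\Big(\Big\|\sum\nolimits_jd_j\Big\|\ge\rho\Big)\le2\left(\frac{eV}{\rho a}\right)^{\rho/a}.$$

**Lemma A.3.** *If $\{f_t\}$ is a stationary, ergodic, integrable real sequence, then $T_n^{-1}\sum_{t<n}\alpha_tf_t\to\mathbb Ef_0$ a.s.*

*Proof.* By summation by parts and Assumption 2.1, this weighted average is a convex combination of the first $n$ ordinary averages. The weight of each fixed average tends to zero. Birkhoff's theorem gives the claim. ∎

## Appendix B. Proof of Lemma 3.1

The definition of $v_*$ gives $\Pi(r-Bv_*)=0$. Since $X^*=X^*\Pi$, the first claim follows. Consequently $h(w)=X^*Bf$, where $f\doteq v_*-Xw\in\mathcal V$. If $h(w)=0$, then $Bf\perp\mathcal V$, and (1) forces $f=0$. The converse is immediate.

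Both $A$ and $A^*=-X^*B^*X$ vanish on $\ker X$. If $Az=0$ or $A^*z=0$, then $\langle z,Az\rangle=0$, and (1) gives $Xz=0$. ∎

## Appendix C. Proof of Lemma 4.1

Complexify $\mathcal H$ and $L_2(\mu)$. For any $z$, with $f=Xz$, the number
$$-\langle Az,z\rangle=\|f\|_\mu^2-\gamma\langle P_\pi f,f\rangle_\mu$$
lies in the disc with center $\|f\|_\mu^2$ and radius $\gamma\|f\|_\mu^2$. It therefore lies in the sector $|\arg(\cdot)|\le\arcsin\gamma$.

For complex $\lambda$ with $|\arg\lambda|\le\arccos\gamma$, it follows that $\operatorname{Re}\langle\lambda Az,z\rangle\le0$. So $\|e^{\tau\lambda A}z\|$ is nonincreasing in $\tau$, and $\|e^{\lambda A}\|\le1$. This sector of $\lambda$ contains the disc with center $u$ and radius $u\sqrt{1-\gamma^2}$. Cauchy's estimate gives $\|Ae^{uA}\|\le1/(u\sqrt{1-\gamma^2})$. Together with $\|A\|\le2$, this proves the first displayed bound.

By (1),
$$(1-\gamma)\|Xe^{uA}z\|_\mu^2\le\|e^{uA}z\|\,\|Ae^{uA}z\|\le C\|z\|^2/(1+u).$$
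The same argument applies to $A^*$, and $\|e^{uA}X^*\|=\|Xe^{uA^*}\|$. This proves the second bound. The third follows from $XAe^{uA}=(Xe^{uA/2})(Ae^{uA/2})$.

Finally, $e^{uA}$ fixes $\ker X$, and $e^{uA}z\to0$ for $z$ in the range of $A$. Since $\|e^{uA}\|\le1$, this convergence extends to the closure of that range, which is $(\ker A^*)^\perp=(\ker X)^\perp$. ∎

## Appendix D. Proofs in Section 5

We begin with an inequality that holds on every path. Write $\delta_t\doteq\delta(w_t,Y_t)$. For a fixed $\bar w\in\mathcal H$, put
$$z_t\doteq w_t-\bar w,\qquad\phi_t\doteq\langle x(S_t),z_t\rangle,\qquad\zeta_t\doteq\delta(\bar w,Y_t).$$

**Lemma D.1.** *Suppose $\alpha_0\le(1-\gamma)/50$. For every sequence of states and every $n$,*
$$\|z_n\|^2+(1-\gamma)\sum_{t<n}\alpha_t\phi_t^2\le\|z_0\|^2+\frac12\max_{t\le n}\|z_t\|^2+\sum_{t<n}\left(2\alpha_t\zeta_t\phi_t+25\alpha_t^2\zeta_t^2\right).\tag{3}$$
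*Moreover,*
$$\max_{t\le n}\|w_t\|^2+\sum_{t<n}\alpha_t\delta_t^2\le C(1+T_n).\tag{4}$$

*Proof.* We have $\delta_t=\zeta_t+\gamma\langle x(S_{t+1}),z_t\rangle-\phi_t$ and $\|z_{t+1}-z_t\|\le\alpha_t|\delta_t|$. Hence
$$|\delta_t-(\zeta_t+\gamma\phi_{t+1}-\phi_t)|\le\alpha_t|\delta_t|,\qquad\delta_t^2\le12(\zeta_t^2+\phi_t^2+\phi_{t+1}^2).\tag{5}$$
It follows that
$$\begin{aligned}\|z_{t+1}\|^2-\|z_t\|^2&\le2\alpha_t\phi_t\delta_t+\alpha_t^2\delta_t^2\\
&\le2\alpha_t\phi_t(\zeta_t+\gamma\phi_{t+1}-\phi_t)+\alpha_t^2(\phi_t^2+2\delta_t^2)\\
&\le2\alpha_t\zeta_t\phi_t+25\alpha_t^2\zeta_t^2-(1-\gamma)\alpha_t\phi_t^2+\tfrac{1+\gamma}2\alpha_t(\phi_{t+1}^2-\phi_t^2).\end{aligned}$$
The last line uses (5), $2\phi_t\phi_{t+1}\le\phi_t^2+\phi_{t+1}^2$, and $25\alpha_t\le(1-\gamma)/2$. Since the rates are nonincreasing, summation by parts gives
$$\sum_{t<n}\alpha_t(\phi_{t+1}^2-\phi_t^2)\le\alpha_0\max_{t\le n}\|z_t\|^2.\tag{6}$$
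This proves (3).

For (4), take $\bar w=0$, so that $\zeta_t=r(S_t)$ is bounded. Using $2\zeta_t\phi_t\le\frac{1-\gamma}2\phi_t^2+C$ in (3) gives
$$\|w_n\|^2+\tfrac{1-\gamma}2\sum_{t<n}\alpha_t\phi_t^2\le\tfrac12\max_{t\le n}\|w_t\|^2+C(1+T_n).$$
Taking running maxima bounds $\max_{t\le n}\|w_t\|^2$, and then $\sum_{t<n}\alpha_t\phi_t^2$, by $C(1+T_n)$. Now (6) and (5) give the same bound for $\sum_{t<n}\alpha_t\delta_t^2$. ∎

### D.1 Proof of Lemma 5.2

Since $\beta(0)=1$, Assumption 5.1 forces $\sigma_t\le K$ for all large $t$. The shifted rates $\alpha'_t\doteq\alpha_{n+t}$ have $\sigma'_t\le\sigma_{n+t}$, and $\sigma\mapsto\sigma\beta(K/\sigma)$ is nondecreasing. For large $n$, these rates and the stationary chain therefore satisfy Assumption 5.1 and (2).

Let $\Gamma_n$ be the measurable set of state sequences along which the value estimates computed with the rates $\alpha'_t$ converge to $v_*$ from every initial weight in a fixed countable dense set. If the theorem holds under (2), then $\Gamma_n$ has stationary probability one.

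The difference $z_t$ of two runs on the same sequence is itself a run with $r=0$. For that run, (3) with $\bar w=0$ gives $\|z_t\|^2\le2\|z_0\|^2$. So on $\Gamma_n$ convergence holds from every initial weight, and in particular from $w_n$. The failure probability of the original algorithm is thus at most
$$\Pr((S_{n+t})_{t\ge0}\notin\Gamma_n)\le\|\Pr(S_n\in\cdot)-\mu\|_{TV},$$
which tends to zero. ∎

### D.2 Blocks and Coupling

In D.2–D.4, Assumption 5.1 and (2) hold. We have
$$\sigma_t\le T_{t+1}^{3/2}-T_t^{3/2}\le\tfrac32\sigma_t,$$
so $\sum_t\sigma_t=\infty$. Let $t_0=0$, and let $t_{j+1}$ be the smallest integer for which the block $I_j\doteq\{t_j,\dots,t_{j+1}-1\}$ satisfies $\sum_{t\in I_j}\sigma_t\ge2K$. This sum is then at most $3K$.

Put $u_j\doteq T_{t_j}$ and $\bar\alpha_j\doteq u_{j+1}-u_j$. Since $\bar\alpha_j\sqrt{u_j}\le\sum_{t\in I_j}\sigma_t\le\bar\alpha_j\sqrt{u_{j+1}}$, we obtain, for $j\ge1$,
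$$2Kj\le u_j^{3/2}\le\tfrac92Kj,\qquad\bar\alpha_j\asymp j^{-1/3}\asymp u_j^{-1/2}.\tag{7}$$
The indices with $\sigma_t<K/|I_j|$ contribute at most $K$ to $\sum_{t\in I_j}\sigma_t$. The other indices contribute at least $K$ and satisfy $\beta(K/\sigma_t)\ge\beta(|I_j|)$. Hence
$$K\sum_j\beta(|I_j|)\le\sum_t\sigma_t\beta(K/\sigma_t)<\infty.\tag{8}$$

Enlarge the probability space by independent uniform variables $U_0,U_1,\dots$, independent of the chain. Let $\mathcal F_j\doteq\sigma(S_0,\dots,S_{t_j},U_0,\dots,U_{j-1})$. For $j\ge1$, apply Theorem A.1 to $(Y_t)_{t\in I_j}$, $\mathcal F_{j-1}$, and $U_j$. This gives an $\mathcal F_{j+1}$-measurable copy $(\tilde Y_t)_{t\in I_j}$ that is independent of $\mathcal F_{j-1}$. By the Markov property, the copy differs from the original with probability at most $\beta(|I_{j-1}|)$. By (8) and the Borel–Cantelli lemma,
$$\tilde Y_t=Y_t\quad\text{for all large }t,\text{ a.s.}\tag{9}$$

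If $d_j$ is $\mathcal F_{j+1}$-measurable and $\mathbb E[d_j\mid\mathcal F_{j-1}]=0$, then the even terms and the odd terms of $\{d_j\}$ each form a martingale difference sequence. We use this twice below.

Finally, define the $\mathcal F_{j-1}$-measurable delayed weight $\hat w_j\doteq w_{t_{j-1}}$, and let $D_j\doteq\sum_{t\in I_j}\alpha_t|\delta_t|$. With $W$ as in Lemma 5.4,
$$\|W(u)-\hat w_j\|\le D_{j-1}+D_j\qquad(u_j\le u\le u_{j+1}).\tag{10}$$

### D.3 Proof of Lemma 5.3

Fix a measurable version of $v_*$. Let $\delta_*(s,s')\doteq r(s)+\gamma v_*(s')-v_*(s)$ and $g(s,s')\doteq\delta_*(s,s')x(s)$. Then $\mathbb E\|g(Y_0)\|^2<\infty$, and $\mathbb Eg(Y_0)=X^*(r-Bv_*)=0$. Fix $\bar w$. We first show that
$$\sum_{t<n}\alpha_t\langle z_t,g(Y_t)\rangle=o(T_n)\quad\text{a.s.}\tag{11}$$

Define
$$d_j\doteq\Big\langle\hat w_j-\bar w,\sum_{t\in I_j}\alpha_tg(\tilde Y_t)\Big\rangle,\qquad G_j\doteq\sum_{t\in I_j}\alpha_t\|g(Y_t)\|.$$
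We need three estimates.

- We have $\mathbb E[d_j\mid\mathcal F_{j-1}]=0$. By (4) and (7), $\mathbb Ed_j^2\le C(1+u_j)\bar\alpha_j^2\le C$. As $\sum_{j\ge1}u_j^{-2}<\infty$, the even and odd parts of $\sum_jd_j/u_j$ converge a.s. Kronecker's lemma gives $\sum_{1\le j\le n}d_j=o(u_n)$.
- We have $\mathbb EG_j^2\le C\bar\alpha_j^2$ and $\sum_{j\ge1}\bar\alpha_j^2/u_j<\infty$. Kronecker's lemma gives $\sum_{j\le n}G_j^2=o(u_n)$ a.s.
- We have $D_j^2\le\bar\alpha_j\sum_{t\in I_j}\alpha_t\delta_t^2$. By (4) and $\bar\alpha_j\to0$, it follows that $\sum_{j\le n}D_j^2=o(u_n)$.

By (9) and (10), for large $j$ the contribution of $I_j$ to (11) differs from $d_j$ by at most $(D_{j-1}+D_j)G_j$. The three estimates and the Cauchy–Schwarz inequality prove (11) along the times $t_j$. An incomplete last block contributes at most $C\sqrt{u_j}\,G_j=o(u_j)$. This proves (11).

Next, with $\tilde\zeta_t\doteq\zeta_t-\delta_*(Y_t)$,
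$$2\zeta_t\phi_t\le2\langle z_t,g(Y_t)\rangle+(1-\gamma)\phi_t^2+\tilde\zeta_t^2/(1-\gamma).$$
The sequence $\zeta_t$ is bounded and $\sum_{t<n}\alpha_t^2=o(T_n)$. So (3) and (11) give
$$\|z_n\|^2\le\tfrac12\max_{t\le n}\|z_t\|^2+o(T_n)+\frac1{1-\gamma}\sum_{t<n}\alpha_t\tilde\zeta_t^2.$$
By (8), $\beta(n)\to0$, so the stationary chain is ergodic. Also $\mathbb E\tilde\zeta_0^2\le4\|X\bar w-v_*\|_\mu^2$. Taking running maxima and applying Lemma A.3, we obtain
$$\limsup_{n\to\infty}\frac{\|w_n\|^2}{T_n}\le\frac8{1-\gamma}\|X\bar w-v_*\|_\mu^2\quad\text{a.s.}$$
Letting $X\bar w\to v_*$ along a sequence completes the proof. ∎

### D.4 Proof of Lemma 5.4

We control the update and the size of the TD error together. Define
$$F(w,y)\doteq(H(w,y),|\delta(w,y)|)\in\mathcal H\oplus\mathbb R,\qquad\bar F(w)\doteq\mathbb EF(w,Y_0).$$
Then $\|F(w,y)\|\le C(1+\|w\|)$ and $\mathbb E\|F(w,Y_0)\|^2\le C(1+\|Xw\|_\mu)^2$. Let
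$$\xi_j=(\xi_j',\xi_j'')\doteq\sum_{t\in I_j}\alpha_t\big(F(\hat w_j,\tilde Y_t)-\bar F(\hat w_j)\big).$$
The copied block is independent of $\mathcal F_{j-1}$. Hence $\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0$, and Minkowski's inequality gives
$$\mathbb E[\|\xi_j\|^2\mid\mathcal F_{j-1}]\le C\bar\alpha_j^2(1+\|X\hat w_j\|_\mu)^2.$$
Moreover, $\|\xi_j\|\le\omega_j\doteq C\bar\alpha_j(1+\|\hat w_j\|)$. Lemma 5.3 and (7) imply
$$\bar\alpha_j\Big(1+\max_{t\le t_{j+1}}\|w_t\|\Big)\to0\quad\text{a.s.}\tag{12}$$
Thus $\omega_j$, $D_j$, and the oscillation of $M$ on $[u_j,u_{j+1}]$ all tend to zero a.s.

**Step 1: concentration.** Fix $\epsilon>0$. For integers $1\le m<n\le8m$ and $1\le k\le m$, put
$$\rho\doteq k\left(\epsilon+m^{-1/12}\sqrt{u_n-u_m}\right).$$
Consider the variables
$$\xi_j\,\mathbb I\{1+\|X\hat w_j\|_\mu\le k,\ \omega_j\le\epsilon/24\},\qquad m\le j<n.$$
The indicators are $\mathcal F_{j-1}$-measurable. The variables are bounded by $\rho/24$, and by (7) their conditional second moments sum to at most
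$$Ck^2m^{-1/3}(u_n-u_m)\le Cm^{-1/6}\rho^2.$$
Apply Theorem A.2 to the even terms and to the odd terms. The norm of the whole sum exceeds $2\rho$ with probability at most $4(24eCm^{-1/6})^{24}=O(m^{-4})$. There are $O(m^2)$ pairs $(n,k)$ for each $m$, so a.s. only finitely many of these events occur.

By (4) and (7), $k=\lceil\Lambda(u_n)\rceil$ is at most $m$ when $m$ is large. With this $k$, all the indicators equal one for large $m$, because $\omega_j\to0$. We conclude that a.s., for all large $m$ and all $m<n\le8m$,
$$\Big\|\sum_{j=m}^{n-1}\xi_j\Big\|\le4\Lambda(u_n)\left(\epsilon+m^{-1/12}\sqrt{u_n-u_m}\right).\tag{13}$$
From now on, fix a sample path on which (9) and (12) hold and on which (13) holds for every rational $\epsilon\in(0,1]$.

**Step 2: the total movement.** For large $j$ we have $D_{j-1}+D_j\le1$. Then (9) and (10) give $|\delta_t|\le|\delta(\hat w_j,\tilde Y_t)|+2$ for $t\in I_j$. The second coordinate of $\bar F(\hat w_j)$ is at most $C\Lambda(u_j)$, so
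$$D_j\le\xi_j''+C\bar\alpha_j\Lambda(u_j).$$
Summing and using (13), we get, for large $m$ and $m<n\le8m$,
$$\sum_{j=m-1}^{n-1}D_j\le C\Lambda(u_n)(1+u_n-u_m).\tag{14}$$

**Step 3: the increments of $M$.** By definition,
$$M(u_{j+1})-M(u_j)=\sum_{t\in I_j}\alpha_tH(w_t,Y_t)-\int_{u_j}^{u_{j+1}}h(W(u))\,du.$$
Both $H(\cdot,y)$ and $h$ are $2$-Lipschitz. By (9) and (10), for large $j$ this increment differs from $\xi_j'$ by at most $4\bar\alpha_j(D_{j-1}+D_j)$. Combining (7), (13), and (14), we find
$$\|M(u_n)-M(u_m)\|\le\Lambda(u_n)\left(4\epsilon+4m^{-1/12}\sqrt{u_n-u_m}+Cm^{-1/3}(1+u_n-u_m)\right).\tag{15}$$

Now let $u$ be large and $\Delta\le u/2$. If $[u-\Delta,u]$ contains at most one of the points $u_j$, the oscillation bound gives $\|M(u)-M(u-\Delta)\|\le\epsilon$.

Otherwise, let $u_m$ and $u_n$ be the first and last such points. By (7), $n/m\le\frac94\cdot2^{3/2}<8$ and $m\ge u^{3/2}/C$. Apply (15), and use the oscillation bound on the two remaining end pieces. For large $u$ this gives
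$$\|M(u)-M(u-\Delta)\|\le\Lambda(u)\left(5\epsilon+Cu^{-1/8}\sqrt\Delta+Cu^{-1/2}\Delta\right),$$
with $C$ independent of $\epsilon$. ∎

### D.5 Proof of Corollary 5.5

Work on the event that $Xw_t\to v_*$. If $\|w_t\|\not\to\infty$, some subsequence converges weakly to a point $w$. Then $Xw=v_*$, so $\mathcal W_*\neq\emptyset$. This proves the first claim.

For an orthonormal basis $\{f_i\}$ of $\ker X$, we have $\int\|Qx\|^2d\mu=\sum_i\|Xf_i\|_\mu^2=0$. Thus, in any dimension,
$$Qx(s)=0\quad\text{for }\mu\text{-a.e. }s.\tag{16}$$
The probability that $Qx(S_t)\ne0$ for some $t\ge n$ is therefore at most $\|\Pr(S_n\in\cdot)-\mu\|_{TV}$, which tends to zero. So $Qw_t$ is a.s. eventually constant. In finite dimension, $X$ is an isomorphism from $(\ker X)^\perp$ onto $\mathcal V$, so $(I-Q)w_t$ also converges. The limit of $w_t$ lies in $\mathcal W_*$ by Lemma 3.1. ∎

### D.6 Proof of Theorem 5.6

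The Poisson equation shows that $\nu_w(y)$ is itself Lipschitz in $w$, uniformly in $y$. Fix $w_*\in\mathcal W_*$. In this proof, let $\mathcal G_t\doteq\sigma(Y_0,\dots,Y_t)$ and
$$z_t\doteq w_t-w_*+\alpha_t\nu_{w_t}(Y_t).$$
Since $\alpha_t\to0$, we have $1+\|w_t\|\le C(1+\|z_t\|)$ after some deterministic time. We consider only such $t$. Assumption 5.2 gives
$$z_{t+1}=e^{\alpha_tA}z_t+d_{t+1}+\rho_t,\tag{17}$$
where
$$\begin{aligned}d_{t+1}&\doteq\alpha_t\big(\nu_{w_t}(Y_{t+1})-P_{\mathcal Y}\nu_{w_t}(Y_t)\big),\\
\rho_t&\doteq(I+\alpha_tA-e^{\alpha_tA})z_t-\alpha_t^2A\nu_{w_t}(Y_t)+\alpha_{t+1}\nu_{w_{t+1}}(Y_{t+1})-\alpha_t\nu_{w_t}(Y_{t+1}).\end{aligned}$$
The sequence $\epsilon_t\doteq\alpha_t^2+\alpha_t-\alpha_{t+1}$ is summable, and
$$\mathbb E[d_{t+1}\mid\mathcal G_t]=0,\qquad\|d_{t+1}\|\le C\alpha_t(1+\|z_t\|),\qquad\|\rho_t\|\le C\epsilon_t(1+\|z_t\|).$$
As $\|e^{\alpha_tA}\|\le1$, we get $\mathbb E[\|z_{t+1}\|^2\mid\mathcal G_t]\le\|z_t\|^2+C\epsilon_t(1+\|z_t\|^2)$. Each $z_t$ is a bounded random variable, so $\sup_t\mathbb E\|z_t\|^2<\infty$. It follows that $\sum_td_{t+1}$ and $\sum_t\rho_t$ converge a.s. Since $Qe^{\alpha_tA}=Q$, (17) shows that $Qz_t$ converges a.s.

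Let $z_t^\perp\doteq(I-Q)z_t$. Projecting (17) gives
$$\mathbb E[\|z_{t+1}^\perp\|^2\mid\mathcal G_t]\le\|z_t^\perp\|^2+C\epsilon_t(1+\|z_t\|^2).$$
The last terms have summable expectations, so $\|z_t^\perp\|$ converges a.s. by the supermartingale convergence theorem. Iterating (17) and using orthogonality of the martingale differences gives, for $t\ge n$,
$$\mathbb E\|z_t^\perp-e^{(T_t-T_n)A}z_n^\perp\|\le C\Big(\sum_{i\ge n}\alpha_i^2\Big)^{1/2}+C\sum_{i\ge n}\epsilon_i.$$
The right side tends to zero as $n\to\infty$. For fixed $n$, Lemma 4.1 gives $e^{(T_t-T_n)A}z_n^\perp\to0$. Hence $z_t^\perp\to0$ in probability, and therefore a.s.

Thus $z_t$ converges a.s. to a point of $\ker X$. In particular $w_t$ is bounded and $\alpha_t\nu_{w_t}(Y_t)\to0$. So $w_t$ converges to a point of $w_*+\ker X=\mathcal W_*$.

If $p_0\ll\mu$, the law of every $S_t$ is absolutely continuous with respect to $\mu$. Then (16) gives $Qw_t=Qw_0$ for all $t$ a.s. The limit differs from $w_0$ by a vector orthogonal to $\ker X$, so it is the nearest point of $\mathcal W_*$. ∎

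## Appendix E. Proofs in Section 6

### E.1 Proof of Theorem 6.1

The construction lets coordinate $k$ of the weight grow for a long time. A rare excursion then transfers part of that growth to coordinate $0$.

**The MRP.** For $k\ge1$, let $q_k\doteq2^{-k-2}$ and $K_k\doteq2k^2/\sqrt{q_k}$. For integers $n_k$ chosen below, put
$$\varepsilon_k\doteq\frac k{n_k},\qquad L_k\doteq\Big\lfloor\frac{K_k}{\sigma_{n_k}}\Big\rfloor+1,\qquad m_k\doteq\Big\lceil\frac{n_k}{k^2}\Big\rceil,\qquad c_k\doteq\sqrt{\frac2{q_kT_{m_k}}}.$$
Let $\{Z_t\}_{t\in\mathbb Z}$ be i.i.d., with $\Pr(Z_t=k)=q_k$, $\Pr(Z_t=-k)=\varepsilon_k$, and the remaining mass at $0$.

For each $k$ there is a timer. It is set to $L_k$ whenever $Z_t=-k$, and otherwise decreases by one until it reaches zero. A timer is *active* when it is positive. The state $S_t$ consists of $Z_t$ and all the timers. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, take $\gamma=0$, and assign features and rewards as follows.

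| State | Feature | Reward |
|---|---|---|
| The largest active timer index is $k$ | $e_0+e_k$ | $0$ |
| No timer is active and $Z_t=k\ge1$ | $c_ke_k$ | $1$ |
| No timer is active and $Z_t=0$ (the state $o$) | $e_0$ | $0$ |

Let $J_{t,k}$ be the indicator that $Z_t=k$ and no timer with index below $k$ is active at time $t$.

**Choice of $n_k$.** Set $n_0=1$. We choose $n_k$ recursively so that

1. $\varepsilon_kL_k\le q_k\bar\beta(L_k-1)$;
2. $\varepsilon_kn_{k-1}\le q_k$, $\ c_k\le1/k$, $\ \alpha_0c_k^2\le1$, and $\alpha_{m_k}\le1/2$;
3. $\sum_{t<m_k}\alpha_tJ_{t,k}\ge q_kT_{m_k}/2$ with probability at least $1-1/k$.

Condition 2 holds for all large $n_k$, and it forces $n_k>n_{k-1}$.

The sequence $\{J_{t,k}\}_t$ is stationary and ergodic, and its law depends only on the earlier choices. Timer $i$ is active with probability at most $\varepsilon_iL_i\le q_i$, so $\mathbb EJ_{0,k}\ge3q_k/4$. By Lemma A.3, condition 3 also holds for all large $n_k$.

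If $\sigma_{n_k}>K_k$, condition 1 reads $k/n_k\le q_k$. Otherwise $L_k\le2K_k/\sigma_{n_k}$, and condition 1 follows from
$$n_k\sigma_{n_k}\bar\beta(K_k/\sigma_{n_k})\ge2kK_k/q_k.$$
By hypothesis, there are arbitrarily large such $n_k$. The choice is therefore possible. Since $\sum_k(q_k+\varepsilon_k)\le1/2$, the law of $Z_t$ is well defined.

**Mixing.** Almost surely only finitely many timers are active at each time. So $\{S_t\}$ is a stationary Markov chain on a countable set, which we restrict to the states of positive probability. These states are recurrent. From each of them a long run of zeros leads to $o$, which has a self-loop. The chain is thus irreducible and aperiodic, with $\mu(o)>0$.

For $n\ge1$, let $\mathcal S_n$ be the set of states in which some timer exceeds $n$. By condition 1,
$$\mu(\mathcal S_n)\le\sum_{k:L_k>n}\varepsilon_kL_k\le\bar\beta(n)/4.$$
From every initial state outside $\mathcal S_n$, the state $S_n$ is the same function of $Z_1,\dots,Z_n$. By stationarity, the law of this function is within $\mu(\mathcal S_n)$ of $\mu$ in total variation. Hence $\beta(n)\le2\mu(\mathcal S_n)\le\bar\beta(n)$.

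**Divergence.** Let $\tau_k$ be the first time $t\ge0$ at which timer $k$ is active. Let $\Omega_k$ be the event that the inequality in condition 3 holds, no timer with index above $k$ is active during $[0,n_k]$, and $m_k\le\tau_k\le n_k/2$. Then
$$\Pr(\Omega_k^c)\le\frac1k+\sum_{i>k}\varepsilon_i(L_i+n_k)+\varepsilon_k(L_k+m_k)+e^{-k/2},$$
which tends to zero by conditions 1 and 2. So a.s. infinitely many $\Omega_k$ occur.

Fix such a path, and write $w_t^{(i)}$ for the coordinates of $w_t$. Suppose, for a contradiction, that $w_t^{(0)}$ is bounded.

Consider a large $k$ for which $\Omega_k$ occurs. Before time $\tau_k$, each step multiplies $1-c_kw_t^{(k)}$ by $1-\alpha_tc_k^2J_{t,k}\in[0,1]$. Condition 3 gives $1-c_kw_{\tau_k}^{(k)}\le e^{-1}$, so $w_{\tau_k}^{(k)}\ge1/(2c_k)$. Since $c_k\to0$,
$$w_{\tau_k}^{(0)}+w_{\tau_k}^{(k)}\ge1/(4c_k).$$

Condition 1 gives $L_k\le n_k/2$. The $L_k$ updates starting at time $\tau_k$ therefore all use the feature $e_0+e_k$, reward $0$, and a rate in $[\alpha_{n_k},1/2]$. Each multiplies $w^{(0)}+w^{(k)}$ by $1-2\alpha_t$ and changes the two coordinates equally. Thus
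$$\big|w_{\tau_k+L_k}^{(0)}-w_{\tau_k}^{(0)}\big|\ge\frac{1-e^{-2L_k\alpha_{n_k}}}{8c_k}\ge\frac{\min\{1,L_k\alpha_{n_k}\}}{16c_k}.\tag{18}$$
Because $T_n/n$ is nonincreasing, $T_{m_k}\ge T_{n_k+1}/(2k^2)$. Consequently
$$\frac{L_k\alpha_{n_k}}{c_k}\ge\frac{K_k}{\sqrt{T_{n_k+1}}}\cdot\frac{\sqrt{q_kT_{n_k+1}}}{2k}=k.$$
Also $1/c_k\ge k$. So the right side of (18) is at least $k/16$, which contradicts boundedness. Since $\|v_{w_t}\|_\mu\ge\sqrt{\mu(o)}\,|w_t^{(0)}|$, the theorem follows. ∎

### E.2 Proof of Corollary 6.2

Sufficiency follows from Theorem 5.1 and necessity from Theorem 6.1. For necessity we use $\sigma_t^2\ge t\alpha_t^3$, which holds by monotonicity.

(a) If $\alpha_t=O(t^{-1/3})$, then $T_t=O(t^{2/3})$ and $\sigma_t$ is bounded. With $K=\sup_t\sigma_t$, every term of the series in Assumption 5.1 vanishes. Otherwise $\sigma_t$ is unbounded, and Theorem 6.1 applies with $\bar\beta(n)=\mathbb I\{n=0\}$. The resulting stationary chain has $\beta(1)=0$, so its states are i.i.d.

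(b) The stated bound gives $T_t=O((t/\log t)^{2/3})$ and $\sigma_t=O(1/\log t)$. For large $K$, we then have $\beta(K/\sigma_t)=O(t^{-2})$. If the bound fails, $\sigma_t\log t\to\infty$ along a subsequence. Along it, with $\bar\beta(n)=\varrho^n$ and any $K$,
$$t\sigma_t\bar\beta(K/\sigma_t)\ge t^{1-o(1)}/\log t\to\infty.$$

(c) Note that $(3\kappa-1)/2=1/(1+\theta)$. The sufficient condition gives $\sigma_t=O(t^{-1/(1+\theta)}(\log t)^{-3/2})$. Hence $\sigma_t\beta(1/\sigma_t)=O(\sigma_t^{1+\theta})$ is summable.

If $t^\kappa\alpha_t$ is unbounded, then for every $L$ we have $\sigma_t\ge Lt^{-1/(1+\theta)}$ infinitely often. With $\bar\beta(n)=(1+n)^{-\theta}$, the upper limit in Theorem 6.1 is then at least $L^{1+\theta}K^{-\theta}$. Since $L$ is arbitrary, it is infinite. ∎

### E.3 Proof of Proposition 6.3

Take $\gamma=0$ and i.i.d. states $(k,i,\pm)$, where $k\ge1$ and $1\le i\le N_k$. Each such state has probability $2^{-k-1}/N_k$, reward $\pm1$, and feature $e_{k,i}$, where the $e_{k,i}$ are orthonormal. Then $b=0$, so $0\in\mathcal W_*$.

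Let $J_{t,k}$ indicate that the first component of $S_t$ is $k$. These indicators are i.i.d. in $t$ with mean $2^{-k}$, so $\sum_t\alpha_t^2J_{t,k}=\infty$ a.s. Choose $n_k$ such that $\sum_{t<n_k}\alpha_t^2J_{t,k}\ge k$ with probability at least $1-1/k$. This choice does not depend on the numbers $N_i$.

Set $N_k\doteq kn_k^2$. With probability at least $1-1/k$, no feature $e_{k,i}$ appears twice before time $n_k$. When both events occur, each $t<n_k$ with $J_{t,k}=1$ sets a distinct coordinate to $\pm\alpha_t$, so $\|w_{n_k}\|^2\ge k$. This has probability tending to one, and therefore a.s. happens for infinitely many $k$. ∎
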